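# Training wide networks beyond the 1/width step size via threshold neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the standard parameterization, kernel theory guarantees that gradient descent trains a network of width $m$ only for step sizes $O(1/m)$. Larger steps are known to be harmless for finitely many iterations when the loss has a bounded derivative, but this leaves open whether training converges. We prove convergence for two-layer networks and convex, even, Lipschitz losses such as the Huber loss. On arbitrary distinct inputs on a sphere, with arbitrary labels, a ReLU network with biases reaches zero loss at every step size up to order $m^{-2/3}$. The step size can be independent of the width if the inputs are orthogonal, or if the corner of the ReLU is rounded by an arbitrarily small fixed amount. Above a constant multiple of $1/m$, the features provably move by order one and our bound on the cumulative loss is tight. The proofs rest on neurons that fire on a single example. These follow exactly the single-neuron edge of stability dynamics of Ahn et al. (2023), and they replace the usual control of the kernel.

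## 1 Introduction

How large can the learning rate of a wide neural network be? Already with one hidden layer, the step sizes known to converge and the step sizes known to avoid immediate blow-up differ by a factor of the width.

***Motivating example:*** Fix unit vectors $x_1,\dots,x_n\in\mathbb R^d$, with $d\ge3$, and labels $y\in\mathbb R^n$. Consider the network

$$f(x;\theta)=\sum_{i=1}^m a_i\,\mathrm{ReLU}(\langle w_i,x\rangle),\qquad w_{i,0}\sim\mathcal N(0,I_d),\quad a_{i,0}\sim\mathcal N(0,1/m),\tag{1}$$

with independent initial weights. Biases are modeled by a constant input coordinate. We train both layers by gradient descent (GD) on $L(\theta)=\sum_j\ell(f(x_j;\theta)-y_j)$ with one constant step size $\eta$. This is the *standard parameterization*. As usual in width scaling, the data are fixed and $m$ is large.

- ***Kernel theory stops at $\eta\asymp1/m$.*** The initial kernel has eigenvalues of order $m$. Beyond this scale, every minimizer of the linearized model is unstable, and the first update already sends the predictions to infinity with $m$ (Yang and Hu, 2021).
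- ***Larger steps need not be catastrophic.*** Haas et al. (2025) observe that good learning rates decay much more slowly than $1/m$. For the cross-entropy loss, whose derivative is bounded, they identify a regime of *controlled divergence*: the predictions diverge with $m$, while the activations do not. For two layers and $\eta\asymp m^{-\alpha}$, this regime is $0\le\alpha<1$.
- ***The long-time behavior is not determined by these results.*** They fix the number of iterations and let $m\to\infty$. They do not say whether the predictions ever come back.

### 1.1 Main scope of this work

We study the following question.

> **Q.** Does GD converge to zero loss in the regime of controlled divergence?

We take $\ell$ to be convex, even and Lipschitz. Such a loss has a bounded derivative, like cross-entropy. We also require positive curvature at its minimizer, so the network cannot gain stability by sending its predictions to infinity. It has to change its own kernel by a factor that grows with the width, and no linearization describes this.

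Our starting point is the analysis by Ahn et al. (2023) of the single neuron $(a,z)\mapsto\ell(az)$ at the *edge of stability* (EoS). Gradient flow conserves $z^2-a^2$, whereas a GD step multiplies it by $1-\eta^2\ell'(az)^2$. The oscillation of $a$ therefore drains $z$ until the iteration is stable, however large $z$ was initially. In a full network there are three new obstacles: many residuals oscillate at once, non-zero labels can make the weights grow, and activation patterns change.

### 1.2 Our contributions

***Global convergence.*** We prove $\sum_tL(\theta_t)<\infty$, for arbitrary labels, in the following settings.

| Inputs | Activation | Step sizes | Result |
|---|---|---|---|
| orthogonal | ReLU | $\eta\le c$ | Theorem 1 |
| general | ReLU | $\eta\le c\,m^{-2/3}$ | Theorem 2 |
| general | ReLU rounded at angular scale $\delta$ | $\eta\le c\,\delta$ | Theorem 3 |

Here $c$ does not depend on $m$. "General" includes all distinct points on a sphere when the neurons have biases, and all linearly independent inputs. Theorems 1 and 3 cover the whole range $0\le\alpha<1$. For the exact ReLU on general inputs we cover $2/3\le\alpha<1$, and we do not know whether $2/3$ can be lowered.

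***The limit is far from the kernel regime.*** For generic $\eta\ge C/m$ in these ranges, the cumulative loss is of order exactly $m/\eta$, and the first layer moves by a constant fraction of its norm (Theorem 4). For the rounded ReLU, the limiting sharpness is at most $2/\eta$, and all but $O(1/\eta)$ neurons end up nearly silent on the training set.

### 1.3 Related work

***Wide networks.*** Kernel analyses (Jacot et al., 2018; Du et al., 2019; Lee et al., 2019) require a step size below the stability threshold of the linearized model. For the square loss, Lewkowycz et al. (2020) found a *catapult phase* above this threshold. It has been analyzed for quadratic approximations of ReLU networks (Zhu et al., 2022) and for homogeneous two-layer networks (Meltzer et al., 2023). The latter work also uses the weight norm as a potential, and observes sparse activations at large step sizes. These guarantees stay within a constant factor of the threshold, while ours exceed it by a factor of order $m^{1/3}$ or $m$.

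***Edge of stability.*** The EoS was documented by Cohen et al. (2021).

*Simple models.* Besides Ahn et al. (2023), detailed analyses are available for functions of a product of two variables (Wang et al., 2023; Gan, 2026) and for networks trained on one example (Song and Yun, 2023).

*Local dynamics.* Arora et al. (2022), Damian et al. (2023) and MacDonald and Vidal (2026) describe the dynamics near a manifold of minimizers or a reference trajectory.

*Classification.* For the logistic loss with hard labels, the curvature vanishes together with the loss. Large steps then converge in the kernel regime (Wu et al., 2024), on linearly separable data (Cai et al., 2024), and in a three-point ReLU model (Nguyen et al., 2026).

For a loss that attains its minimum, we know of no earlier proof that a nonlinear network fits general data at step sizes exceeding the initial threshold by an unbounded factor.

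***Techniques.*** Lemma 1 is a form of the inequality of Zames and Falb (1968) for odd monotone nonlinearities; see also Lessard et al. (2016). Identity (4) is the discrete version of balancedness (Du et al., 2018). Dana et al. (2025) keep one neuron active per example in order to analyze gradient flow on nearly orthogonal data. The hierarchy of subspaces behind Lemma 3 is in the spirit of the perceptron cycling theorem (Block and Levin, 1970). The avoidance of unstable minimizers follows Lee et al. (2016) and Ahn et al. (2022).

## 2 Orthogonal inputs

We first develop two tools that hold for any inputs, and then apply them in the simplest case.

### 2.1 Basic properties and assumptions

***Assumptions.*** Throughout, $0<\eta\le1/2$, $\mathrm{ReLU}'(0)=0$, and the loss satisfies the following condition.

**(A1)** $\ell$ is convex, even and $1$-Lipschitz, $\ell'$ is $1$-Lipschitz, $\ell(0)=0$, and $\ell''(0)=1$.

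Examples are the Huber loss, $\log\cosh s$, and $\sqrt{1+s^2}-1$.

***Basic properties.*** Let $h(w)\in\mathbb R^n$ list the activations of a neuron on the $n$ inputs. Its $n\times d$ Jacobian satisfies $\nabla h(w)\,w=h(w)$. Write

$$h_{i,t}=h(w_{i,t}),\qquad f_t=\sum_ia_{i,t}h_{i,t},\qquad r_t=f_t-y,\qquad g_t=\ell'(r_t),\qquad L_t=L(\theta_t),$$

where $\ell'$ acts coordinatewise. We use $\Delta$ for the forward difference in $t$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the Euclidean norm taken over all neurons. GD reads

$$\Delta a_{i,t}=-\eta\langle g_t,h_{i,t}\rangle,\qquad \Delta w_{i,t}=-\nabla h(w_{i,t})^\top v_{i,t},\qquad v_{i,t}:=\eta a_{i,t}g_t.\tag{2}$$

Set $A_t=\|a_t\|^2$ and $N_t=\|w_t\|^2$, and define

$$\Gamma_T=\eta\sum_{t<T}\langle g_t,r_t\rangle,\qquad U_T=\eta\sum_{t<T}g_t,\qquad Q^a_T=\sum_{t<T}\|\Delta a_t\|^2,\qquad Q^w_T=\sum_{t<T}\|\Delta w_t\|^2.$$

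Both $\ell(s)$ and $\ell'(s)^2$ are at most $s\ell'(s)$. Hence

$$\eta\sum_{t<T}L_t\le\Gamma_T,\qquad\eta\sum_{t<T}|g_t|^2\le\Gamma_T.\tag{3}$$

Expanding the squares in (2) gives

$$A_T-A_0-Q^a_T\;=\;N_T-N_0-Q^w_T\;=\;-2\Gamma_T-2\langle U_T,y\rangle.\tag{4}$$

Our goal is to bound $\Gamma_T$ uniformly in $T$. By (4), we must control a discretization term $Q_T$ and the label term $\langle U_T,y\rangle$.

### 2.2 Two substitutes for the descent lemma

At large step sizes, $r_{t+1}$ is expected to lie near $-r_t$. We therefore apply convexity at the reflected point.

**Lemma 1** (reflection). *For every $t$,*

$$-\langle g_t,r_t+r_{t+1}\rangle\le L_{t+1}-L_t-\tfrac12|g_t+g_{t+1}|^2.$$

*Proof.* A convex function with $1$-Lipschitz derivative satisfies $\ell(u)\ge\ell(s)+\ell'(s)(u-s)+\frac12(\ell'(u)-\ell'(s))^2$. Take $s=r_t[j]$ and $u=-r_{t+1}[j]$, use that $\ell$ is even, and sum over $j$. ∎

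For the label term, call a neuron *dedicated to $x_j$* if $\langle w,x_j\rangle>0$ and all other coordinates of $h$ vanish at $w$, together with their gradients. For the ReLU, the latter means $\langle w,x_k\rangle\le0$ for $k\ne j$. Define

$$\pi^\pm_{j,T}=\prod_{t<T}\bigl(1\mp\eta g_t[j]\bigr)>0.$$

**Lemma 2** (dedicated neurons). *Suppose that a neuron $(a_t,w_t)$ is dedicated to $x_j$ at all times $t<T$, and let $z_t=\langle w_t,x_j\rangle$. Then*

$$z_T\pm a_T=(z_0\pm a_0)\,\pi^\pm_{j,T},\qquad w_T=w_0+(z_T-z_0)x_j.\tag{5}$$

*Moreover, on any trajectory,*

$$|\langle U_T,y\rangle|\le\|y\|_\infty\,\eta\Gamma_T+\sum_j|y_j|\log\max\{\pi^+_{j,T},\pi^-_{j,T}\}.\tag{6}$$

*Proof.* For a dedicated neuron, (2) becomes $\Delta a_t=-\eta g_t[j]z_t$ and $\Delta w_t=-\eta g_t[j]a_tx_j$, which gives (5). Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we have $\log\pi^\pm_{j,T}\ge\mp U_T[j]-\eta^2\sum_{t<T}g_t[j]^2$. Multiply the resulting bound on $|U_T[j]|$ by $|y_j|$, sum over $j$, and use (3). ∎

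Multiplying the two signs in (5) recovers the identity of Ahn et al. (2023) for $z^2-a^2$. In particular, the region $z>|a|$ is invariant, so oscillation cannot switch off such a neuron. Keeping the two factors separate gives more. A persistent error on example $j$ would make the neuron grow exponentially, so a bound on its size is a bound on the label term.

### 2.3 Results

**Theorem 1** (orthogonal inputs; see Appendix A). *Assume (A1), and let the inputs be orthonormal. Consider any width and any initialization such that, for some $\varepsilon>0$, each $x_j$ has a dedicated neuron with $\langle w_0,x_j\rangle-|a_0|\ge\varepsilon$. If*

$$\eta\le\min\Bigl\{\frac1{2\sqrt n},\frac1{10\|y\|_\infty}\Bigr\},$$

*then, with $Y=\|y\|_1$ and $0\log0=0$,*

$$\eta\sum_{t\ge0}L_t\le3\|\theta_0\|^2+5Y\log\frac{10Y}{\varepsilon^2}.$$

Under (1), the hypothesis holds with $\varepsilon=1$ with probability tending to one as $m\to\infty$. The admissible step size involves neither the width nor the scale of the initialization.

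## 3 General inputs

### 3.1 Threshold neurons and the rounded ReLU

We replace orthogonality by the following condition.

**(A2)** For each $j$ there is $u_j\in\mathbb R^d$ with $\langle u_j,x_j\rangle=0$ and $\langle u_j,x_k\rangle<0$ for all $k\ne j$.

Linearly independent inputs satisfy (A2). So do the inputs $x_j=(\bar x_j,1)/\sqrt2$, for any number of distinct unit vectors $\bar x_j$: take $u_j=(\bar x_j,-1)$. In this case the dedicated neurons near $u_j$ are threshold neurons, whose negative bias cuts off every example but one.

We also consider a smooth version of the ReLU that remains homogeneous in $w$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. For $0<\delta\le1$, the *rounded ReLU* is

$$h(w)[j]=\langle w,x_j\rangle\;\chi\Bigl(\frac{\langle w,x_j\rangle}{\delta|w|}\Bigr),\qquad h(0)=0.$$

It differs from the ReLU only in the wedge $-\delta|w|<\langle w,x_j\rangle<0$, where it has a small negative dip. We write $\delta=0$ for the exact ReLU. Equations (2)–(4) and Lemmas 1 and 2 hold for every $\delta$.

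From now on, $c$ and $C$ denote positive constants that depend only on the data, $\ell$ and $\chi$. We have $h(w)[j]=|w|\,\psi(\langle w,x_j\rangle/|w|)$ with $\psi(u)=u\chi(u/\delta)$, where $|\psi'|\le C$ and $|\psi''|\le C/\delta$. Therefore $h$ is $C$-Lipschitz for all $\delta\ge0$, and for $\delta>0$ its second derivatives are bounded by $C/(\delta|w|)$.

### 3.2 Why the second layer stays small

Without orthogonality, a dedicated neuron that grows too much starts firing on other examples. However, a constant fraction of the neurons is initially dedicated to $x_j$, and by (5) they all share the multipliers $\pi^\pm_{j,T}$. They can only grow together, and this would force $A_t\gtrsim m$. It therefore suffices to keep $A_t$ below a small multiple of $m$.

From $\Delta A_t=\sum_i(a_{i,t}+a_{i,t+1})\Delta a_{i,t}$ and (2), we obtain

$$\Delta A_t=-\eta\langle g_t,f_t+f_{t+1}\rangle+\sum_i\langle v_{i,t},\Delta h_{i,t}\rangle+\eta\sum_i\Delta a_{i,t}\langle g_t,\Delta h_{i,t}\rangle.\tag{7}$$

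By Lemma 1, the first term telescopes up to the label term. The last term is of higher order. For a smooth activation, the middle term is close to $-\|\Delta w_t\|^2$ and has a favorable sign.

For the exact ReLU, the middle term can be positive when neurons cross a corner. The next lemma shows that these contributions cancel over time if $v_{t+1}\approx-v_t$. The negative square in Lemma 1 will pay for the departure from exact alternation.

**Lemma 3** (corner crossings; see Appendix B.2). *Let $\delta=0$. Take any $w_0\in\mathbb R^d$ and $v_0,\dots,v_T\in\mathbb R^n$, and set $w_{t+1}=w_t-\nabla h(w_t)^\top v_t$. Then*

$$\sum_{t<T}\langle v_t,h(w_{t+1})-h(w_t)\rangle\le C|v_0|^2+C\sum_{t<T}\bigl(|v_t|+|v_{t+1}|\bigr)\,|v_t+v_{t+1}|.$$

### 3.3 Results for general inputs

Assume (A1), (A2) and the initialization (1). There are constants $c_0,C_0>0$, depending only on the data, $\ell$ and $\chi$, for which the following theorems hold whenever $m\ge C_0$. They refer to a single event $\mathcal G$, of probability at least $1-C_0/\sqrt m$, which depends on neither $\eta$ nor $\delta$.

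**Theorem 2** (ReLU; see Appendix B). *Let $\delta=0$ and $\eta\le c_0m^{-2/3}$. On $\mathcal G$,*

$$\sum_{t\ge0}L_t\le\frac{C_0m}{\eta},\qquad\sup_t\|a_t\|^2\le C_0(1+\eta m),\qquad\sup_t\|w_t\|^2\le C_0m.\tag{8}$$

*In particular, $f(x_j;\theta_t)\to y_j$ for every $j$.*

**Theorem 3** (rounded ReLU; see Appendix B). *Let $0<\delta\le c_0$ and $\eta\le c_0\delta$. Then (8) holds on $\mathcal G$.*

Thus any fixed small rounding allows a step size independent of the width. For $\eta=m^{-\alpha}$, a vanishing rounding of order $m^{-\alpha}$ is enough.

**Theorem 4** (EoS regime; see Appendix C). *In the setting of Theorem 2 or Theorem 3, assume also that $\ell$ is of class $\mathcal C^2$, and fix $m$ and $\delta$. For all but countably many admissible $\eta$, the following hold almost surely on $\mathcal G$.*

*(i) If $\delta>0$, then $\theta_t$ converges to a global minimizer $\theta_\infty$, and*

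$$\lambda_{\max}\bigl(\nabla^2L(\theta_\infty)\bigr)\le\frac2\eta,\qquad\sum_i|h(w_{i,\infty})|^2\le\frac{2n}\eta.$$

*(ii) For either activation, if $\eta\ge C_0/m$, then*

$$\sum_{t\ge0}L_t\ge\frac{c_0m}\eta,\qquad\liminf_{t\to\infty}\|w_t-w_0\|^2\ge c_0m.$$

By (i), at most $2n/(\eta\tau^2)$ neurons have a limiting activation of size $\tau$ or more on some example. For constant $\eta$, this number does not grow with the width.

***Remarks on the assumptions.*** The constants depend on the probability that a random neuron is dedicated to a given example, which can be exponentially small in $n$ or $d$. Our statements concern the scaling in $m$ and $\eta$. Evenness of $\ell$ is essential to Lemma 1.

## 4 Conclusion

For two-layer networks with an even Lipschitz loss, the scale $\eta\asymp1/m$ marks the end of the kernel regime, but GD continues to converge far beyond it. The oscillations shrink the first layer until training is stable. Throughout this process, threshold neurons keep every example within reach of the network.

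We close with three directions.

- ***The exact ReLU at all exponents.*** For general inputs, the range $0\le\alpha<2/3$ remains open. In our proof, the only obstacle is the cost of corner crossings.
- ***Losses that are not even.*** The main example is cross-entropy with label smoothing.
- ***Depth.*** For deeper networks, controlled divergence occurs for $1/2\le\alpha<1$ (Haas et al., 2025). It would be interesting to find a counterpart of dedicated neurons in that setting.

# Appendix

## A Proof for orthogonal inputs

*Proof of Theorem 1.* Primes denote time $t+1$. By orthonormality, an activation $h_i[j]$ that equals zero stays zero, and otherwise $h_i'[j]=(h_i[j]-v_i[j])_+$. In both cases $h_i'[j]\,\Delta h_i[j]=-h_i'[j]\,v_i[j]$. With $H_t=\sum_i|h_{i,t}|^2$, this gives

$$\Delta H=-2\eta\Bigl\langle g,\sum_ia_ih_i'\Bigr\rangle-\|\Delta h\|^2,\qquad\Delta A=-2\eta\Bigl\langle g,\sum_ia_i'h_i\Bigr\rangle-\|\Delta a\|^2.$$

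Note that $a_ih_i'+a_i'h_i=a_ih_i+a_i'h_i'-\Delta a_i\Delta h_i$ and $\eta|g|\le\eta\sqrt n\le1/2$. Therefore

$$\Delta(A+H)\le-2\eta\langle g,f+f'\rangle+\|\Delta a\|\|\Delta h\|-\|\Delta a\|^2-\|\Delta h\|^2\le-2\eta\langle g,f+f'\rangle-\tfrac12\|\Delta a\|^2.$$

Add $\frac12\Delta A=-\eta\langle g,f\rangle+\frac12\|\Delta a\|^2$, apply Lemma 1, and sum over $t<T$. For $\Phi=\frac32A+H$, we obtain

$$\Phi_T+\Gamma_T\le\Phi_0+2\eta L_T-5\langle U_T,y\rangle.$$

Since $L_T\le\sqrt{nA_TH_T}+Y$, we have $2\eta L_T\le\frac12\Phi_T+Y$. If $Y=0$, this already gives $\Gamma_T\le\Phi_0$, which suffices. Assume now that $Y>0$.

By (5), orthogonality and induction, the neurons in the hypothesis stay dedicated for all time. Hence $\varepsilon\pi^\pm_{j,T}\le z_T+|a_T|\le\sqrt{2\Phi_T}$. By (6) and $\eta\|y\|_\infty\le1/10$,

$$5|\langle U_T,y\rangle|\le\tfrac12\Gamma_T+\tfrac52Y\log\frac{2\Phi_T}{\varepsilon^2}\le\tfrac12\Gamma_T+\tfrac12\Phi_T-\tfrac52Y+\tfrac52Y\log\frac{10Y}{\varepsilon^2},$$

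where we used $\log u\le u-1$ at $u=\Phi_T/(5Y)$. Thus $\Gamma_T\le2\Phi_0+5Y\log(10Y/\varepsilon^2)$. The theorem follows from (3) and $2\Phi_0\le3\|\theta_0\|^2$. ∎

## B Proofs for general inputs

The constants $C$ below do not depend on $T$, $m$, $\eta$, $\delta$, $c_0$ or $C_0$. We choose $c_0$ small and $C_0$ large at the end. Note that $\eta\le c_0$ in both theorems.

### B.1 Survival of the threshold neurons

For $R$ large, (A2) shows that each open set

$$\mathcal T_j=\bigl\{w:\ 1<\langle w,x_j\rangle<2,\quad\langle w,x_k\rangle<-13\ \text{ for }k\ne j,\quad|w|<R\bigr\}$$

is non-empty: consider $\frac32x_j+su_j$ with $s$ large. Fix such an $R$, and require $c_0\le1/(R+12)$. Let

$$I_j=\{i:\ w_{i,0}\in\mathcal T_j,\ |a_{i,0}|\le\tfrac12\}.$$

The sets $I_j$ are disjoint. Each index belongs to $I_j$ with probability at least $2p$, for a constant $p>0$, independently across indices. Define $\mathcal G$ by the conditions

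$$A_0\le2,\qquad N_0\le2dm,\qquad|I_j|\ge pm\ \text{ for all }j,\qquad|a_{i,0}|<|w_{i,0}|\ \text{ for all }i.$$

By Chebyshev's inequality, the first three fail with probability $O(1/m)$. The last fails with probability at most $Cm\,\mathbb E|a_{1,0}|^d\le C/\sqrt m$, because $d\ge3$. We work on $\mathcal G$ from here on.

**Lemma 4** (survival). *Suppose that $A_t\le pm/16$ for all $t\le T$. Then every neuron in $I_j$ is dedicated to $x_j$ at all times $t\le T$, and*

$$|\langle U_T,y\rangle|\le C(1+\eta\Gamma_T).\tag{9}$$

*Proof.* Let $t\le T$, and assume that these neurons were dedicated at all earlier times. Then (5) holds at time $t$. Since $\pi^+_{j,t}\pi^-_{j,t}\le1$, each of them satisfies $z_t>|a_t|$ and $z_t^2-a_t^2<4$.

Some neuron of $I_j$ has $a_t^2\le A_t/|I_j|\le1/16$. For this neuron, $z_t+|a_t|<3$ and $z_0\pm a_0>1/2$. It follows that $\pi^\pm_{j,t}\le6$.

Consequently, *every* neuron of $I_j$ has $0<z_t\le6z_0<12$, and so $|w_t-w_0|<12$. For $k\ne j$, this gives $\langle w_t,x_k\rangle<-1\le-\delta|w_t|$. The neuron is thus dedicated at time $t$, which completes the induction. Finally, (9) follows from (6) and $\pi^\pm_{j,T}\le6$. ∎

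### B.2 Corner crossings

*Proof of Lemma 3.* Let $X$ be the matrix with rows $x_j^\top$, and let $D_t=\mathrm{diag}(\mathbb 1\{\langle w_t,x_j\rangle>0\})$. Then $\nabla h(w_t)=D_tX$ and $\|X\|_{\rm op}\le\sqrt n$. Put $k_t=X^\top(D_{t+1}-D_t)v_t$. Direct substitution gives, for $t<T$,

$$\langle v_t,h(w_{t+1})-h(w_t)\rangle=\langle k_t,w_{t+1}\rangle-|\Delta w_t|^2,\tag{10}$$

$$w_{t+2}-w_t=k_t-X^\top D_{t+1}(v_t+v_{t+1}).\tag{11}$$

We will show that $\langle k_t,w_{t+1}\rangle$ nearly telescopes. Set $v_{-1}=-v_0$ and

$$\omega_t=(|v_t|+|v_{t+1}|)\,|v_t+v_{t+1}|,\qquad\rho_t^2=n\bigl(|v_{t-1}|^2+|v_t|^2\bigr).$$

Then $\omega_{-1}=0$ and $|\rho_{t+1}^2-\rho_t^2|\le n(\omega_{t-1}+\omega_t)$. Also, $\rho_t$ bounds the lengths of the steps into and out of $w_t$.

***The potential.*** Let $\mathcal V$ be the finite family of subspaces spanned by subsets of the inputs, including $\{0\}$. Write $P_V$ for the orthogonal projection onto $V$. Let $\mu\in(0,1]$ be the minimum of $\mathrm{dist}(x_j,V)$ over $V\in\mathcal V$ and $x_j\notin V$. Define

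$$b_0=0,\qquad R_q=\frac{3+2\sqrt{b_q}}{\mu},\qquad b_{q+1}=b_q+R_q^2+R_q+1.$$

For $0\le t\le T$, let

$$\Psi_t(V)=\langle P_Vw_t,P_Vw_{t+1}\rangle-b_{\dim V}\,\rho_t^2,\qquad\Psi_t=\min_{V\in\mathcal V}\Psi_t(V).$$

With $s=|P_Vw_t|$, we have

$$s^2-s\rho_t\le\Psi_t(V)+b_{\dim V}\,\rho_t^2\le s^2+s\rho_t.\tag{12}$$

In particular, $\Psi_t(V)\ge-(b_{\dim V}+\frac14)\rho_t^2$. Also $\Psi_t\le\Psi_t(\{0\})=0$.

***The minimizing subspace contains every input whose activation switches.*** Fix $t<T$, and let $V$ minimize $\Psi_{t+1}(\cdot)$. Write $q=\dim V$, $w=w_{t+1}$ and $\rho=\rho_{t+1}$. From $\Psi_{t+1}(V)\le0$ and (12),

$$|P_Vw|\le(1+\sqrt{b_q})\,\rho.\tag{13}$$

Suppose that the $j$-th diagonal entries of $D_t$ and $D_{t+1}$ differ. Then $\rho>0$ and $|\langle w,x_j\rangle|\le|\Delta w_t|\le\rho$. If $x_j\notin V$, let $V'=V+\mathbb Rx_j\in\mathcal V$. The component of $w$ along $x_j-P_Vx_j$ has length at most $(\rho+|P_Vw|)/\mu$. Hence $|P_{V'}w|\le R_q\rho$ by (13). Now (12) gives

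$$\Psi_{t+1}(V')\le(R_q^2+R_q-b_{q+1})\rho^2=-(b_q+1)\rho^2<\Psi_{t+1}(V),$$

a contradiction. Thus $x_j\in V$ for every such $j$, and therefore $k_t\in V$.

***Telescoping.*** Using $\Psi_t\le\Psi_t(V)$, then (11), $k_t\in V$ and (13), we find

$$\Psi_{t+1}-\Psi_t\ge\langle P_Vw_{t+1},w_{t+2}-w_t\rangle-b_q(\rho_{t+1}^2-\rho_t^2)\ge\langle k_t,w_{t+1}\rangle-C(\omega_{t-1}+\omega_t).$$

Sum over $t<T$, and use $\Psi_T\le0$, $\Psi_0\ge-C|v_0|^2$ and (10). ∎

### B.3 Convergence of the loss

*Proof of Theorems 2 and 3.* Set $M=m^{1/3}$ if $\delta=0$, and $M=pm/16$ if $\delta>0$. For $m$ large, $2\le M\le pm/16$. We prove by induction that $A_t\le M$ for all $t$. This holds at $t=0$. Assume that it holds for $t\le T$. We claim that

$$N_T+\Gamma_T\le Cm,\qquad A_T\le C(1+\eta m).\tag{14}$$

Given (14), the bound $\|\Delta a_T\|\le\eta n\sqrt{N_T}$ yields $A_{T+1}\le C(1+\eta m)$. This is at most $M$ for $c_0$ small and $m$ large, because $\eta m\le c_0m^{1/3}$ when $\delta=0$, and $\eta m\le c_0m$ when $\delta>0$. The induction then closes, and (8) follows from (14) and (3). It remains to prove (14).

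***Estimates common to both activations.*** By (4) and (9), for $\eta$ small,

$$N_T+\Gamma_T\le Cm+Q^w_T,\qquad Q^a_T\le A_T+C(1+\Gamma_T).\tag{15}$$

Define

$$B_T=\eta\sum_{t<T}|g_t+g_{t+1}|^2,\qquad E_T=\sum_{t<T}\sum_i\langle v_{i,t},\Delta h_{i,t}\rangle.$$

Since $h$ is $C$-Lipschitz, the last term of (7) is at most $C\eta(\|\Delta a_t\|^2+\|\Delta w_t\|^2)$. Summing (7) and applying Lemma 1 gives

$$A_T+\tfrac12B_T\le A_0+\eta L_T-2\langle U_T,y\rangle+E_T+C\eta(Q^a_T+Q^w_T).$$

Moreover, $L_T\le C(1+\sqrt{A_TN_T})$, so $\eta L_T\le\frac14A_T+C(1+\eta N_T)$. Insert this bound, (9) and (15). For $\eta$ small, we arrive at

$$\tfrac12A_T+\tfrac12B_T\le E_T+C(1+\eta m+\eta Q^w_T).\tag{16}$$

***The rounded ReLU.*** Consider one neuron, and let $q=\nabla h(w)^\top g$, so that $|q|\le C|g|$. By homogeneity, its update is $a'=a-\eta\langle q,w\rangle$ and $w'=w-\eta aq$. Hence

$$|w'|^2-a'^2=|w|^2-a^2+\eta^2\bigl(a^2|q|^2-\langle q,w\rangle^2\bigr)\ge(1-\eta^2|q|^2)(|w|^2-a^2).\tag{17}$$

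So $|a|<|w|$ holds at all times. It follows that $|v|\le C\eta|w|$ and $|\Delta w|\le|w|/2$. Taylor's formula and $\eta\le c_0\delta$ give

$$\langle v,\Delta h\rangle\le\langle v,\nabla h(w)\Delta w\rangle+\frac{C|v|}{\delta|w|}|\Delta w|^2\le-\Bigl(1-\frac{C\eta}\delta\Bigr)|\Delta w|^2\le-\tfrac12|\Delta w|^2.$$

Thus $E_T\le-\frac12Q^w_T$. Now (16) yields $A_T+Q^w_T\le C(1+\eta m)$, and (15) completes the proof of (14).

***The exact ReLU.*** Here $\eta M^2\le c_0\le1$, and we may assume $n\eta M\le1/2$. By (2) and (3),

$$Q^w_T\le n\eta^2M\sum_{t<T}|g_t|^2\le\tfrac12\Gamma_T.$$

Then (15) shows that $N_T$, $\Gamma_T$, $Q^w_T$ and $Q^a_T$ are all at most $Cm$.

To bound $E_T$, write $v_{i,t}+v_{i,t+1}=\eta a_{i,t+1}(g_t+g_{t+1})-\eta\,\Delta a_{i,t}\,g_t$. The induction hypothesis gives

$$\sum_{t\le T}\|v_t\|^2\le\eta M(\Gamma_T+\eta n)\le C\eta Mm,\qquad\sum_{t<T}\|v_t+v_{t+1}\|^2\le2\eta MB_T+C\eta^2m.$$

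Apply Lemma 3 to each neuron, and then the Cauchy–Schwarz inequality over $(i,t)$:

$$E_T\le C+C\sqrt{\eta Mm}\,\Bigl(\sqrt{\eta MB_T}+\eta\sqrt m\Bigr)\le\tfrac12B_T+C\bigl(1+\eta^2M^2m+\eta m\bigr).$$

Since $\eta M^2\le1$, we have $E_T\le\frac12B_T+C(1+\eta m)$. Substituting into (16) proves (14). ∎

## C Proofs for the EoS regime

### C.1 Generic trajectories

**Lemma 5** (non-degeneracy). *Let $\ell$ be of class $\mathcal C^2$. For all but countably many $\eta$, the following hold almost surely.*

*(a) On $\mathcal G$, in the setting of Theorem 2 or 3, $r_t\ne0$ for every $t$.*

*(b) If $\delta>0$ and $\theta_t$ converges to a zero $\theta_\star$ of $L$ at which every $w_i\ne0$, then $\lambda_{\max}(\nabla^2L(\theta_\star))\le2/\eta$.*

*Proof.* The GD map $F=\mathrm{id}-\eta\nabla L$ is of class $\mathcal C^1$ on an open set of full measure. Each ordered eigenvalue of $\nabla^2L$ has at most countably many level sets of positive measure. If $1/\eta$ is none of these levels, then $F$ is a local diffeomorphism almost everywhere. Preimages of null sets are then null, so every $\theta_t$ has a density.

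(a) Consider the parameters for which $f(x_1;\theta)=y_1$ and some neuron has positive activation on $x_1$. For fixed $w$, the vector $a$ lies in a hyperplane, so this set is null. By Lemma 4 and Appendix B.3, some neuron is always active on $x_1$.

(b) Suppose that $\Lambda:=\eta\lambda_{\max}(\nabla^2L(\theta_\star))-1>1$, and let $P$ project onto the top eigenspace of the Hessian. The Hessian is positive semidefinite, so the other eigenvalues of $DF(\theta_\star)$ have modulus at most some $\Lambda'\in[1,\Lambda)$. Let $\epsilon=(\Lambda-\Lambda')/4$. Choose a closed ball around $\theta_\star$ on which $\|DF-DF(\theta_\star)\|_{\rm op}\le\epsilon$.

If two points of the ball differ by $\xi$ with $|(I-P)\xi|\le|P\xi|$, then the difference $\xi'$ of their images satisfies

$$|P\xi'|\ge(\Lambda-2\epsilon)|P\xi|=(\Lambda'+2\epsilon)|P\xi|\ge|(I-P)\xi'|.$$

Since $\Lambda-2\epsilon>1$, two distinct such points cannot both remain in the ball forever. The closed set of points that do remain therefore meets each line parallel to a top eigenvector at most once. By Fubini's theorem it is null. The interiors of countably many such balls cover all the points $\theta_\star$ in question. Almost surely, no iterate lies in any of the corresponding null sets. ∎

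### C.2 The limit of training

*Proof of Theorem 4.* Let $K_t=\sum_ih_{i,t}h_{i,t}^\top$, and set

$$Z_{j,t}=\sum_{i\in I_j}\bigl(\langle w_{i,t},x_j\rangle^2-a_{i,t}^2\bigr).$$

Lemmas 2 and 4 give

$$Z_{j,0}\ge\tfrac34pm,\qquad Z_{j,t+1}=(1-\eta^2g_t[j]^2)\,Z_{j,t},\qquad K_t\succeq\mathrm{diag}(Z_{1,t},\dots,Z_{n,t}).\tag{18}$$

By (8) and $\ell(s)\sim s^2/2$ near the origin, $\sum_t|g_t|^2\le\sum_t|r_t|^2<\infty$. Hence $Z_{j,t}$ decreases to a limit $Z_{j,\infty}>0$.

***Proof of (i).*** In this part, implied constants may depend on the trajectory. The iterates are bounded. By (17) and $\sum_t|g_t|^2<\infty$, each $|w_{i,t}|$ is bounded away from zero. The network therefore has uniformly bounded second derivatives along the segments joining consecutive iterates.

Let $J_t$ be the Jacobian of the predictions at $\theta_t$. We have $J_tJ_t^\top\succeq K_t\succeq(\min_jZ_{j,\infty})I$. So $J_t^\dagger=J_t^\top(J_tJ_t^\top)^{-1}$ is bounded, and $\Delta J_t^\dagger=O(|g_t|)$. Since $\Delta\theta_t=-\eta J_t^\top g_t$ and $\Delta r_t=J_t\Delta\theta_t+O(|g_t|^2)$, it follows that

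$$\Delta\bigl(\theta_t-J_t^\dagger r_t\bigr)=O\bigl(|g_t|^2+|g_t||r_{t+1}|\bigr).$$

The right-hand side is summable and $r_t\to0$. Thus $\theta_t$ converges to a zero $\theta_\infty$ of $L$, at which every $w_i\ne0$. Lemma 5(b) gives the bound on the sharpness. Finally, $\nabla^2L(\theta_\infty)=J_\infty^\top J_\infty$, so $K_\infty\preceq J_\infty J_\infty^\top\preceq(2/\eta)I$. Taking the trace proves (i).

***Proof of (ii).*** We first show that $Z_{j,\infty}\le3/\eta$ for some $j$. For $\delta>0$, this follows from $K_\infty\preceq(2/\eta)I$ and (18). For $\delta=0$, we have

$$r_{t+1}=r_t-\eta K_tg_t+\sum_ia_{i,t+1}\Delta h_{i,t},$$

and the last sum has norm at most $n\eta M|g_t|\le\frac12|g_t|$. If every $Z_{j,\infty}$ exceeded $3/\eta$, then (18) would give $|r_{t+1}|\ge\frac52|g_t|-|r_t|$. By Lemma 5(a), $0\ne r_t\to0$, so $|g_t|/|r_t|\to1$. Then $|r_t|$ would eventually increase at every step, a contradiction.

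Fix such a $j$, and let $\eta\ge48/(pm)$, so that $Z_{j,\infty}\le pm/16$. Since also $A_t\le pm/16$,

$$\limsup_{t\to\infty}\sum_{i\in I_j}\langle w_{i,t},x_j\rangle^2\le\frac{pm}8,\qquad\text{whereas}\qquad\sum_{i\in I_j}\langle w_{i,0},x_j\rangle^2\ge pm.$$

The triangle inequality yields $\liminf_t\|w_t-w_0\|\ge\frac12\sqrt{pm}$.

For the cumulative loss, observe that $-\Delta Z_{j,t}\le\sum_{i\in I_j}(\Delta a_{i,t})^2$. Hence $Q^a_\infty\ge Z_{j,0}-Z_{j,\infty}\ge pm/2$. By (4), (9) and (14),

$$2\Gamma_T\ge Q^a_T-C(1+\eta m)\ge Q^a_T-\frac{pm}4$$

for $c_0$ small and $m$ large. Thus $\Gamma_\infty\ge pm/8$. The ratio $\ell(s)/(s\ell'(s))$ is positive and continuous for $s\ne0$, and tends to $1/2$ at the origin and to $1$ at infinity. It is therefore bounded below by some $c>0$. We conclude that $\eta\sum_tL_t\ge c\,\Gamma_\infty\ge cpm/8$. ∎
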